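# FRACTIONAL INTEGRAL ESTIMATES FOR ORDINARY DIFFERENTIAL EQUATIONS AND SHARP SMOOTHNESS THRESHOLDS IN A NONSMOOTH MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

UDC 517.977

**Introduction.** This article concerns the controlled equation

$$\frac{dy}{dt}(t)=f[y(t),u(t),t],\qquad y(0)=a, \tag{0.1}$$

and the minimization of the functional

$$\Phi[u(\cdot)]=M\int_0^T\varphi[y(t),u(t),t]\,dt. \tag{0.2}$$

The vector $a\in\mathbf R^n$ is random, with density $\rho_0$, and $M$ is the expectation. The admissible controls are the nonrandom measurable functions with values in a set $\Delta\subset\mathbf R^m$. The integrand $\varphi$ may be discontinuous and unbounded in the state variable.

Let $\hat u$ be optimal, let $\hat p(x,t)$ be the density of the optimal state, and let $\hat v(x,t)$ be the cost accumulated on $[t,T]$ under $\hat u$ from the point $x$. For $\bar u\in\Delta$ put $w(x)=f(x,\bar u,t)-f(x,\hat u(t),t)$. Dokuchaev ([1], Theorem 2.1) proved the maximum principle

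$$-\int\hat v\operatorname{div}(\hat p\,w)\,dx+\int[\varphi(x,\bar u,t)-\varphi(x,\hat u(t),t)]\,\hat p\,dx\ge0 \tag{0.3}$$

for almost all $t$. His assumptions are that $\varphi$ is square integrable in $x$, that $\rho_0\in W_2^1(\mathbf R^n)$, and that $f$ has two bounded $x$-derivatives, is Lipschitz in $u$, and is continuous in $t$. If $e^{\varepsilon w}$ denotes the flow of $w$, then under these assumptions (0.3) is the same as

$$\liminf_{\varepsilon\to+0}\int\frac{\hat v(e^{\varepsilon w}x,t)-\hat v(x,t)}{\varepsilon}\,\hat p\,dx+\int[\varphi(x,\bar u,t)-\varphi(x,\hat u(t),t)]\,\hat p\,dx\ge0. \tag{0.4}$$

Inequality (0.4) has a meaning when neither $\rho_0$ nor $\varphi$ is differentiable. It does not follow formally from optimality, since no admissible control produces the instantaneous displacement $e^{\varepsilon w}$. We ask how much smoothness it requires.

Suppose that $\rho_0$ has $\alpha$ derivatives and $\varphi$ has $\beta$ derivatives, measured in conjugate Lebesgue spaces, and put $\sigma=\alpha+\beta$. The theorem of [1] is the case $\alpha=1$, $\beta=0$ in $L_2$. We prove (0.4) whenever $\sigma=1$, and our main results go below this value.

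1. For systems affine in the control, with $\Delta$ an interval, a ball, or any bounded strictly convex set, **$\sigma\ge1/3$ suffices, and the principle is false for every $\sigma<1/3$**. For other bounded convex sets $\Delta$ the same exponent suffices for all $\bar u$ in the relative interior. For square-integrable $\varphi$, the condition $\rho_0\in W_2^1$ is thus replaced by $\rho_0\in W_2^{1/3}$. This admits the uniform distribution on any bounded Lipschitz domain.

2. For nonlinear systems that are Lipschitz in $t$ and have $k$ bounded derivatives in $u$, with arbitrary $\Delta$, it suffices that $\sigma>(m+k)/(m+2k)$. For $k\ge2$ we also require $\varphi$ to be Hölder continuous in $u$. The case $k=1$ lowers the exponent of [1] for autonomous systems with no additional hypothesis. The limiting value $1/2$ cannot be lowered in our class of fields, which are only Lipschitz in $x$ together with their divergence.

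The closest later result is due to Pogodaev [2], who treats a $C^1$ density and a terminal cost equal to the indicator of a set with the interior ball property. The device of comparing a needle variation with $e^{\varepsilon w}$, up to an error $o(\varepsilon)$, appears in [2, Lemma 7]. Optimality systems for densities in weighted Sobolev spaces are derived in [3], and maximum principles in spaces of measures in [4, 5]. We know of no earlier maximum principle for (0.1), (0.2) with total smoothness less than one.

When $\sigma<1$ the cost is only Hölder continuous with respect to the flow, and an error $o(\varepsilon)$ is too large. We therefore replace needle variations by more accurate ones. One construction matches polynomial moments of the measurable function $\hat u$. The other matches the areas of a control path and has error $O(\varepsilon^3)$. The latter borrows the symmetric arrangement of Strang splitting [6] and the matching of iterated integrals used in numerical methods for control systems [7, 8]. The cubic obstruction in our counterexamples is akin to the order barrier for splitting methods with positive coefficients, whose connection with control theory is explained in [9].

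Below, $C$ denotes various constants, $|E|$ is the Lebesgue measure of a set $E$, and $(g,\rho)=\int_{\mathbf R^n}g\rho\,dx$.

## 1. Integral Estimates for Perturbed Trajectories

Throughout the article

$$1<q\le\infty,\qquad \frac1q+\frac1{q'}=1,\qquad \alpha,\beta\ge0,\qquad 0<\sigma=\alpha+\beta\le1.$$

The space $W_r^s=W_r^s(\mathbf R^n)$, with norm $\|\cdot\|_{s,r}$, is $L_r$ for $s=0$, the Sobolev space for $s=1$, and the Slobodetskii space $B^s_{r,r}$ for $0<s<1$. For $r=\infty$ the last of these consists of the bounded Hölder functions. The set $C_c^\infty$ is dense in $W_{q'}^\alpha$ because $q'<\infty$. We put

$$\|p\|_*=\sup\{|(g,p)|:\ \|g\|_{\beta,q}\le1\}.$$

Let $\mathscr G_K$ be the class of homeomorphisms $X$ of $\mathbf R^n$ such that $X$, $X^{-1}$, and (a version of) $\ell_X=\ln|\det DX|$ have Lipschitz constants at most $K$, and $|\ell_X|\le K$. Such a map carries a density $\rho$ into

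$$X_*\rho=(\rho e^{-\ell_X})\circ X^{-1},$$

and $(g\circ X,\rho)=(g,X_*\rho)$. The operator $X_*$ is bounded on $L_r$ and on $W_r^1$. Since $\ell_{X\circ Y}=\ell_X\circ Y+\ell_Y$, composition changes only the constant $K$.

We call a field $f(x,t)$ *regular* if it is measurable in $t$ and $F=(f,\operatorname{div}f)$ is bounded and Lipschitz in $x$, uniformly in $t$. The flow maps of a regular field on $[0,T]$ belong to one class $\mathscr G_K$, and $(X,\ell_X)$ is found by solving

$$\frac d{dt}(y,\ell)=F(y,t) \tag{1.1}$$

with initial value $(x,0)$. For smooth fields this is Liouville's formula. In general one mollifies in $x$. The extended fields $F$ then converge uniformly, and the identity $\int g(X(x))e^{\ell(x)}dx=\int g\,dx$, $g\in C_c^\infty$, passes to the limit.

For $X,Y\in\mathscr G_K$ we write $d_0=\sup|X-Y|$ and $d_1=\sup|\ell_X-\ell_Y|$.

**LEMMA 1.1.** For $X,Y\in\mathscr G_K$ and $1\le r\le\infty$,

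$$\|g\circ X-g\circ Y\|_{0,r}\le Cd_0\|g\|_{1,r},\qquad \|X_*g-Y_*g\|_{0,r}\le C\big(d_0\|g\|_{1,r}+d_1\|g\|_{0,r}\big).$$

**THEOREM 1.1.** For $X,Y\in\mathscr G_K$ and $\rho\in W_{q'}^\alpha$,

$$\|X_*\rho-Y_*\rho\|_*\le C(d_0^{\,\sigma}+d_1)\|\rho\|_{\alpha,q'}, \tag{1.2}$$

where $C$ depends only on $K,n,q,\alpha,\beta$.

We call two families $X_\varepsilon,Y_\varepsilon\in\mathscr G_K$ *equivalent* if, as $\varepsilon\to+0$,

$$d_0=O(\varepsilon^{1/\sigma}),\qquad d_1=O(\varepsilon),$$

and $|X_\varepsilon-Y_\varepsilon|+|\ell_{X_\varepsilon}-\ell_{Y_\varepsilon}|=o(\varepsilon)$ uniformly on each bounded set.

**THEOREM 1.2.** For equivalent families and each fixed $\rho\in W_{q'}^\alpha$, we have $\|X_{\varepsilon*}\rho-Y_{\varepsilon*}\rho\|_*=o(\varepsilon)$.

*Proof of Lemma 1.1.* Assume $0<d_0<\infty$, and let $\tilde g$ be the mollification of $g$ with radius $d_0$. Then $\|g-\tilde g\|_{0,r}\le d_0\|\nabla g\|_{0,r}$. On the segment joining $X(x)$ to $Y(x)$ we have $|\nabla\tilde g|\le G(X(x))$, where

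$$G(y)=Cd_0^{-n}\int_{|z-y|\le2d_0}|\nabla g(z)|\,dz,\qquad \|G\|_{0,r}\le C\|\nabla g\|_{0,r}.$$

Composition with a bi-Lipschitz map is bounded on $L_r$, and the first inequality follows. The argument also applies to the inverse maps, for which $\sup|X^{-1}-Y^{-1}|\le Kd_0$. The second inequality then follows from

$$X_*g-Y_*g=\big[(ge^{-\ell_X})\circ X^{-1}-(ge^{-\ell_X})\circ Y^{-1}\big]+\big(g(e^{-\ell_X}-e^{-\ell_Y})\big)\circ Y^{-1}.\qquad\square$$

*Proof of Theorem 1.1.* The form $B(g,\rho)=(g,X_*\rho-Y_*\rho)$ is bounded on $L_q\times L_{q'}$. The cases $\alpha=1$ and $\beta=1$ are contained in Lemma 1.1.

We use the Littlewood–Paley decomposition [10]. For $0<s<1$, each $g\in W_r^s$ is the sum in $L_r$ of functions $g_j$, $j\ge0$, such that

$$\|g_j\|_{0,r}+2^{-j}\|g_j\|_{1,r}\le2^{-js}a_j,\qquad \|(a_j)\|_{l_r}\le C\|g\|_{s,r}.$$

If $\alpha,\beta>0$, decompose $g$ and $\rho$ in this way, with sequences $(a_j)\in l_q$ and $(b_i)\in l_{q'}$. Lemma 1.1 gives

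$$|B(g_j,\rho_i)|\le C\big(\min\{1,\,2^{\min(i,j)}d_0\}+d_1\big)2^{-j\beta-i\alpha}a_jb_i.$$

The terms containing $d_1$ sum to at most $Cd_1\|g\|_{\beta,q}\|\rho\|_{\alpha,q'}$. Since $\min\{1,z\}\le z^\sigma$, the other terms sum to at most

$$Cd_0^{\,\sigma}\sum_{i,j}2^{-\alpha(i-j)_+-\beta(j-i)_+}a_jb_i\le Cd_0^{\,\sigma}\|(a_j)\|_{l_q}\|(b_i)\|_{l_{q'}}.$$

If one of $\alpha,\beta$ is zero and $\sigma<1$, decompose only the function of positive smoothness and use $\sum_j2^{-j\sigma}\min\{1,2^jd_0\}\le Cd_0^{\,\sigma}$. $\square$

*Proof of Theorem 1.2.* By (1.2), the operators $\varepsilon^{-1}(X_{\varepsilon*}-Y_{\varepsilon*})$ are uniformly bounded in the norms concerned. We may therefore take $\rho\in C_c^\infty$.

Fix $y$ and put $x=X_\varepsilon^{-1}y$, $x'=Y_\varepsilon^{-1}y$. If $x\in\operatorname{supp}\rho$, then $|x-x'|\le K|Y_\varepsilon x-X_\varepsilon x|=o(\varepsilon)$. The difference of the two densities at $y$ is then

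$$\rho(x)\big(e^{-\ell_{X_\varepsilon}(x)}-e^{-\ell_{Y_\varepsilon}(x)}\big)+(\rho e^{-\ell_{Y_\varepsilon}})(x)-(\rho e^{-\ell_{Y_\varepsilon}})(x')=o(\varepsilon).$$

The case $x'\in\operatorname{supp}\rho$ is symmetric, and otherwise the difference is zero. It is thus uniformly $o(\varepsilon)$ and supported in a set of bounded measure. Hence it is $o(\varepsilon)$ in $L_{q'}$. $\square$

## 2. The Maximum Principle

We impose three conditions on problem (0.1), (0.2).

I. The function $F=(f,\operatorname{div}_xf)$ is bounded and Lipschitz in $x$, uniformly in $u\in\Delta$ and $t$. For each admissible control, $f(x,u(t),t)$ is measurable in $t$.

II. For each admissible control, $\varphi(x,u(t),t)$ is Lebesgue measurable in $(x,t)$, and

$$\int_0^T\|\varphi(\cdot,u(t),t)\|_{\beta,q}\,dt\le K_0,$$

with $K_0$ independent of the control.

III. The density $\rho_0$ belongs to $W_{q'}^\alpha$.

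Controls can be spliced along measurable sets, so the integrands in II form an upward directed family. Its essential supremum $\kappa(t)$ therefore satisfies $\int_0^T\kappa\,dt\le K_0$. The map $(y(0),t)\mapsto(y(t),t)$ is bi-Lipschitz, so the compositions below are Lebesgue measurable and Fubini's theorem applies to them.

Let $\hat u$ be an optimal control, and let $\hat X_{s,t}$ be its flow from time $t$ to time $s$. Put

$$\hat\varphi(x,s)=\varphi(x,\hat u(s),s),\qquad \hat p(t)=(\hat X_{t,0})_*\rho_0,\qquad \hat v(x,t)=\int_t^T\hat\varphi(\hat X_{s,t}x,s)\,ds.$$

Then $\hat p(t)\in L_{q'}$ and $\hat v(t)\in L_q$ for every $t$. For a time-independent regular field $w$, define

$$D_\varepsilon(t,w)=\varepsilon^{-1}\big(\hat v(t)\circ e^{\varepsilon w}-\hat v(t),\ \hat p(t)\big).$$

We also write $c(u,t)=(\varphi(\cdot,u,t),\hat p(t))$ and $\hat c(t)=c(\hat u(t),t)$. A measure in place of the argument $u$ means integration with respect to that measure. Fix a finitely supported probability measure $\nu$ on $\Delta$, and put

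$$w_t=f(\cdot,\nu,t)-f(\cdot,\hat u(t),t),\qquad \eta(t)=c(\nu,t)-\hat c(t).$$

**THEOREM 2.1.** Under conditions I–III, the inequality

$$\liminf_{\varepsilon\to+0}D_\varepsilon(t,w_t)+\eta(t)\ge0 \tag{2.1}$$

holds in the following cases.

a) Let $\sigma=1$. Then (2.1) holds for almost all $t$. The limit of $D_\varepsilon(t,w)$ exists, is finite, and is linear in $w$. For $\alpha=1$ it equals $-(\hat v(t),\operatorname{div}(\hat p(t)w))$.

b) Let $f$ be uniformly Lipschitz in $t$. For an integer $k\ge1$, let the functions $f(x,\cdot,t)$ have extensions to $\mathbf R^m$ that are bounded in $W_\infty^k(\mathbf R^m)$ uniformly in $x,t$. If $k\ge2$, suppose also that, for some $\gamma>0$,

$$\|\varphi(\cdot,u,t)-\varphi(\cdot,u',t)\|_{0,q}\le C|u-u'|^\gamma\qquad(u,u'\in\Delta). \tag{2.2}$$

If $\sigma>(m+k)/(m+2k)$, then (2.1) holds for almost all $t$.

c) Let

$$f(x,u,t)=f_0(x,t)+\sum_{i=1}^db_i(u)f_i(x,t), \tag{2.3}$$

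where $b:\Delta\to\mathbf R^d$ is a bounded Borel function and the vector fields $f_i$ belong to $W_\infty^2(\mathbf R^n\times(0,T))$. Let $\mathcal B$ be the convex hull of $b(\Delta)$. If $\sigma\ge1/3$, then (2.1) holds for almost all $t$ at which $\frac12[b(\nu)+b(\hat u(t))]$ lies in the relative interior $\operatorname{ri}\mathcal B$.

We call $\mathcal B$ strictly convex if the midpoint of any two distinct points of $\mathcal B$ lies in $\operatorname{ri}\mathcal B$. This is automatic for $d=1$.

**COROLLARY 2.1.** In case c), suppose that $\mathcal B$ is strictly convex or that $b(\nu)\in\operatorname{ri}\mathcal B$. Then (2.1) holds for almost all $t\in[0,T]$.

For the Dirac measure $\nu=\delta_{\bar u}$, inequality (2.1) is (0.4). Case a) with $q=2$ and $\alpha=1$ gives (0.3).

The proof also shows how the exceptional set in Theorem 2.1 depends on $\nu$. In case c), and in case a) when $F$ is continuous in $t$, it depends on $\nu$ only through the Lebesgue points of $c(u,\cdot)$, $u\in\operatorname{supp}\nu$. If almost every $t$ is a Lebesgue point of all the functions $c(u,\cdot)$, which is condition (2.6) of [1], one null set therefore serves for all $\nu$.

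For $\sigma<1$ the derivative in (2.1) need not be finite, so the form (0.3) cannot be retained. For example, let $n=1$, $f=u\in[0,1]$, $\rho_0=\mathbf 1_{(-1,0)}$, and $\varphi=x^{-1/4}\mathbf 1_{(0,1)}\in L_2$. Corollary 2.1 applies, $\hat u=0$ is optimal, and $D_\varepsilon=\frac43(T-t)\bar u^{3/4}\varepsilon^{-1/4}$ for small $\varepsilon$.

*Proof of Theorem 2.1.* We use mixed controls

$$\mu_s=\lambda_0(s)\delta_{\hat u(s)}+\sum_{i=1}^l\lambda_i(s)\delta_{u_i},\qquad u_i\in\Delta,$$

where the $\lambda_i\ge0$ are measurable and have sum one. We call $\omega=\int_0^T(1-\lambda_0)\,ds$ the *size* of $\mu$. The flow and the cost $\Phi[\mu]$ are defined by substituting $\mu_s$ for $u(s)$ in (0.1), (0.2).

Fix $t\in(0,T)$. The *jump motion* follows $\hat u$ up to time $t$, undergoes the displacement $e^{\varepsilon w_t}$, and then follows $\hat u$ again. We shall imitate it by a mixed control $\mu=\mu^\varepsilon$ that equals $\delta_{\hat u(s)}$ outside an interval $I\ni t$ of length $\tau$, where $\varepsilon\le\omega\le\tau\to0$. Let $U_\varepsilon$ and $V_\varepsilon$ be the maps of passage across $I$ for $\mu$ and for the jump motion, respectively.

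Apply Gronwall's inequality to (1.1). The extended trajectories $(y,\ell)$ of these two motions differ from that of $\hat u$ by $O(\omega)$ and $O(\varepsilon)$, respectively. During $I$ every trajectory stays within $O(\tau)$ of its starting point $x$, and the Lipschitz constant of $F(\cdot,\mu_s,s)-F(\cdot,\hat u(s),s)$ is at most $C(1-\lambda_0(s))$. Subtracting the integral equations therefore gives, uniformly in $x$,

$$\begin{aligned}(U_\varepsilon-V_\varepsilon,\ \ell_{U_\varepsilon}-\ell_{V_\varepsilon})(x)={}&\int_I[F(x,\mu_s,s)-F(x,\hat u(s),s)]\,ds\\&-\varepsilon[F(x,\nu,t)-F(x,\hat u(t),t)]+O(\omega\tau).\end{aligned} \tag{2.4}$$

We state three lemmas as they are needed and prove them afterwards.

**LEMMA 2.1.** Every mixed control satisfies $\Phi[\mu]\ge\Phi[\hat u]$. Suppose further that $t$ is a Lebesgue point of $\kappa$, that $\tau\omega^\sigma=o(\varepsilon)$, and that $U_\varepsilon$, $V_\varepsilon$ are equivalent. Then

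$$D_\varepsilon(t,w_t)+\varepsilon^{-1}\int_I[c(\mu_s,s)-\hat c(s)]\,ds\ge o(1). \tag{2.5}$$

*Case a).* Let $t$ be a Lebesgue point of $\kappa$, of $\hat c$, and of $c(u,\cdot)$ for $u\in\operatorname{supp}\nu$. Let it also be a Lebesgue point of $F(\cdot,\hat u(s),s)$ and $F(\cdot,\nu,s)$, regarded as functions of $s$ with values in each of the separable spaces $C(\{|x|\le N\})$, $N=1,2,\dots$.

Take $I=[t,t+\varepsilon]$ and $\mu_s=\nu$ on $I$, so that $\omega=\tau=\varepsilon$. The right side of (2.4) is $O(\varepsilon)$ globally and $o(\varepsilon)$ on bounded sets. Lemma 2.1 applies and gives (2.1).

Now keep $\hat u$ and $\hat v$ fixed, and regard $D_\varepsilon(t,w)$ as a linear functional of $\rho_0\in W_{q'}^\alpha$. By Theorem 1.1 its norm is bounded as $\varepsilon\to0$. For $\rho_0\in C_c^\infty$, the function $\hat p(t)$ is Lipschitz with compact support. The quotients $\varepsilon^{-1}[(e^{\varepsilon w})_*\hat p(t)-\hat p(t)]$ are then bounded by Lemma 1.1, are supported in a fixed ball, and tend to $-\operatorname{div}(\hat p(t)w)$ as distributions. They consequently converge weakly-$*$ in $L_\infty$ and can be tested against $\hat v(t)$.

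Existence and linearity of the limit extend to all $\rho_0$ by density. The formula for the limit extends when $\alpha=1$, because $(\hat X_{t,0})_*$ is bounded on $W_{q'}^1$.

*Case b).* For $2^{-j-1}<\varepsilon\le2^{-j}$, put

$$h=2^{-j/(m+k)},\qquad \tau=j^4h^k.$$

**LEMMA 2.2.** Let $\hat u$ be bounded on a measurable set $S\subset(0,T)$. For almost every $t\in S$ and all sufficiently large $j$, there are an interval $I\ni t$ of length $\tau$, a cube $Q\ni\hat u(t)$ of side $h$, and a measurable function $\theta$ vanishing outside $E=\{s\in S\cap I:\hat u(s)\in Q\}$, such that

$$|\theta|\le2^j,\qquad \int|\theta|\,ds\le j^2,\qquad \int\theta(s)P(\hat u(s))\,ds=P(\hat u(t)) \tag{2.6}$$

for all polynomials $P$ of degree less than $k$. For $k=1$ one can take $\theta\ge0$.

By Lusin's theorem it is enough to prove (2.1) almost everywhere on a compact set $S\subset(0,T)$ on which $\hat u$ and $\eta$ are continuous. Let $t$ be as in Lemma 2.2 and also a Lebesgue point of $\kappa$. Split $\theta=\theta_+-\theta_-$ into its positive and negative parts, and put

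$$\Theta=\int\theta_+\,ds=1+\int\theta_-\,ds\le j^2.$$

The mean of a bounded measurable function with values in a finite-dimensional space lies in the convex hull of its range. Hence there is a finitely supported measure $\pi\ge0$ on $\Delta\cap Q$ such that $\int P\,d\pi=\int\theta_-P(\hat u)\,ds$ whenever $\deg P<k$. For $k=1$ we have $\pi=0$. Define

$$\mu_s=(1-\varepsilon\theta_+(s))\,\delta_{\hat u(s)}+\varepsilon\theta_+(s)\,\frac{\nu+\pi}{\Theta}.$$

By (2.6) this is a mixed control, of size $\omega=\varepsilon\Theta\le\varepsilon j^2$. It satisfies

$$\int_I(\mu_s-\delta_{\hat u(s)})\,ds=\varepsilon(\nu-\delta_{\hat u(t)})+\varepsilon\varrho,\qquad \varrho=\delta_{\hat u(t)}+\pi-\int\theta_+(s)\delta_{\hat u(s)}\,ds.$$

The signed measure $\varrho$ is carried by $\Delta\cap Q$, has variation at most $2j^2$, and annihilates polynomials of degree less than $k$. Taylor's formula gives $f(x,\varrho,t)=O(j^2h^k)$. Replacing the last argument of $f$ in (2.4) by $t$ causes an error $O(\omega\tau)$. For the pair $U_\varepsilon,V_\varepsilon$ we thus obtain

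$$d_0=O(\varepsilon j^6h^k)=O\big(j^6\varepsilon^{(m+2k)/(m+k)}\big)=o(\varepsilon^{1/\sigma}).$$

To estimate $d_1$, let $g=f(\cdot,u,s)-f(\cdot,u',s')$. Mollification with radius $r$ and condition I give $|\operatorname{div}g|\le Cr+Cr^{-1}\sup|g|$. Hence $\operatorname{div}f$ is Hölder continuous in $(u,s)$ with exponent $1/2$, and (2.4) gives

$$d_1=O\big(\varepsilon j^2(h^{1/2}+\tau^{1/2})\big)=o(\varepsilon).$$

The two families are therefore equivalent. We also have $\tau\omega^\sigma=O(j^6\varepsilon^{\sigma+k/(m+k)})=o(\varepsilon)$, because $\sigma>(m+k)/(m+2k)>m/(m+k)$. Finally,

$$\varepsilon^{-1}\int_I[c(\mu_s,s)-\hat c(s)]\,ds=\int\frac{\theta_+(s)}{\Theta}\Big\{\eta(s)+\int[c(u,s)-\hat c(s)]\,\pi(du)\Big\}ds.$$

The inner integral is zero for $k=1$, and is $O(j^2h^\gamma)$ by (2.2) otherwise. Since $\eta$ is continuous on $S$, the expression tends to $\eta(t)$. Now (2.5) gives (2.1).

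*Case c).* After replacing the $f_i$ by linear combinations, we may assume that the affine hull of $\mathcal B$ is $\mathbf R^d$. Choose a countable set $\Delta_0\subset\Delta$ with $b(\Delta_0)$ dense in $b(\Delta)$. Let $t$ satisfy the midpoint condition and be a Lebesgue point of $\kappa$, $\hat c$, $b\circ\hat u$, and all $c(u,\cdot)$ with $u\in\Delta_0\cup\operatorname{supp}\nu$.

The midpoint is interior to the convex hull of finitely many points $b(u_i)$, $u_i\in\Delta_0$. It therefore equals $b(\nu')$ for a probability measure $\nu'$ giving positive weight to each of these $u_i$. There is also a linear map $R$ from $\mathbf R^d$ into the signed measures of total mass zero on $\{u_i\}$ such that $b(R\xi)=\xi$.

Introduce the following vectors in $\mathbf R^{1+d}$:

$$z_\varepsilon(r)=(1,b(\hat u(t+\varepsilon r))),\qquad z_0=(1,b(\hat u(t))),\qquad \bar z=(1,b(\nu)).$$

Then $z_\varepsilon\to z_0$ in $L_1(-1,1)$. Let $\Gamma_\varepsilon^*$ be the path that starts at the origin, moves with velocity $z_\varepsilon(r)$ for $-1\le r\le0$, traverses a straight segment with increment $\bar z-z_0$, and then moves with velocity $z_\varepsilon(r)$ for $0\le r\le1$. The *area* of a path $\Gamma$ starting at the origin is the bivector $\frac12\int\Gamma\wedge d\Gamma$.

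**LEMMA 2.3.** Fix $\lambda\in(0,1)$ and $c_0>0$. For small $\varepsilon$ there are smooth functions $\zeta_\varepsilon:[-1,1]\to\mathbf R^d$, with $\zeta_\varepsilon(-1)=0$, $|\zeta_\varepsilon'|\le c_0$, and $\zeta_\varepsilon(1)\to0$, such that the path $\Gamma_\varepsilon$ defined by

$$\Gamma_\varepsilon(-1)=0,\qquad \Gamma_\varepsilon'=(1-\lambda)\frac{z_\varepsilon+\bar z}2+\lambda\frac{z_0+\bar z}2+(0,\zeta_\varepsilon')$$

has the same endpoint and the same area as $\Gamma_\varepsilon^*$.

Fix $\lambda$, and choose $c_0$ so small that $\lambda\nu'+R\xi\ge0$ for $|\xi|\le c_0$. On $I=[t-\varepsilon,t+\varepsilon]$ put

$$\mu_s=(1-\lambda)\frac{\delta_{\hat u(s)}+\nu}2+\lambda\nu'+R\zeta_\varepsilon'\Big(\frac{s-t}\varepsilon\Big).$$

This is a mixed control with $\omega=(1+\lambda)\varepsilon$ and $\tau=2\varepsilon$. In particular $\tau\omega^\sigma=o(\varepsilon)$.

Adjoin time to the state, and put $\tilde f_0=(f_0,1)$ and $\tilde f_i=(f_i,0)$ for $i\ge1$. The maps $U_\varepsilon$ and $V_\varepsilon$ are obtained by solving

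$$dZ=\varepsilon\sum_{i=0}^d\tilde f_i(Z)\,d\Gamma^i$$

from $Z_0=(x,t-\varepsilon)$, with $\Gamma=\Gamma_\varepsilon$ and $\Gamma=\Gamma_\varepsilon^*$, respectively. Indeed, along the inserted segment time is frozen at $t$, and the solution is the flow of $w_t$. Both paths have bounded length, and the fields have Lipschitz first derivatives. Hence the final value of $Z$ is

$$Z_0+\varepsilon\sum_i\tilde f_i(Z_0)\int d\Gamma^i+\varepsilon^2\sum_{i,j}(D\tilde f_j\,\tilde f_i)(Z_0)\int\Gamma^i\,d\Gamma^j+O(\varepsilon^3),$$

uniformly in $x$. The symmetric part of the matrix $\int\Gamma^id\Gamma^j$ is determined by the endpoint, and its antisymmetric part by the area. Lemma 2.3 therefore gives $d_0=O(\varepsilon^3)$.

Equality of the endpoints also means that

$$\int_I[b(\mu_s)-b(\hat u(s))]\,ds=\varepsilon[b(\nu)-b(\hat u(t))].$$

Since the functions $\operatorname{div}f_i$ are Lipschitz in time, (2.4) gives $d_1=O(\varepsilon^2)$. The families are thus equivalent for $\sigma\ge1/3$.

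By the choice of $t$,

$$\varepsilon^{-1}\int_I[c(\mu_s,s)-\hat c(s)]\,ds=(1-\lambda)\eta(t)+2\lambda[c(\nu',t)-\hat c(t)]+c(R\zeta_\varepsilon(1),t)+o(1).$$

We substitute this in (2.5), let $\varepsilon\to0$, and then let $\lambda\to0$. This gives (2.1). It remains to prove the three lemmas.

*Proof of Lemma 2.1.* The first assertion follows from the classical chattering construction [11]. Divide $[0,T]$ into $N$ equal intervals, and divide each of them into pieces whose lengths are the integrals of the $\lambda_i$ over it. Let $u^N$ equal $u_i$ on the $i$th pieces, where $u_0=\hat u$. The indicator of the union of the $i$th pieces tends weakly-$*$ to $\lambda_i$. By Gronwall's inequality, the flows of $u^N$ converge pointwise to the flow of $\mu$.

The costs $\Phi[u^N]$ and $\Phi[\mu]$ are uniformly bounded linear functionals of $\rho_0\in L_{q'}$. To prove $\Phi[u^N]\to\Phi[\mu]$, we may therefore take $\rho_0\in C_c^\infty$. The densities $p^N(s)$ are then uniformly bounded, are supported in a fixed ball, and converge weakly-$*$ in $L_\infty$ to the density $p^\mu(s)$. Thus

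$$(\varphi(\cdot,u_i,s),p^N(s))\to(\varphi(\cdot,u_i,s),p^\mu(s))$$

for almost all $s$. The convergence also holds in $L_1(0,T)$, since $C\kappa$ is a majorant. Multiplying by the indicators and summing over $i$ gives $\Phi[u^N]\to\Phi[\mu]$. Hence $\Phi[\mu]\ge\Phi[\hat u]$.

For the second assertion, let $t_-$ and $t_+$ be the endpoints of $I$. Let $p^\varepsilon(s)$ and $\tilde p^\varepsilon(s)$ be the densities for $\mu$ and for the jump motion. By the definition of $\hat v$,

$$\varepsilon D_\varepsilon(t,w_t)=\int_t^T(\hat\varphi,\tilde p^\varepsilon-\hat p)\,ds.$$

Consequently

$$\begin{aligned}\Phi[\mu]-\Phi[\hat u]={}&\varepsilon D_\varepsilon(t,w_t)+\int_I[c(\mu_s,s)-\hat c(s)]\,ds\\&+\int_I(\varphi(\cdot,\mu_s,s),p^\varepsilon-\hat p)\,ds-\int_t^{t_+}(\hat\varphi,\tilde p^\varepsilon-\hat p)\,ds\\&+\int_{t_+}^T(\hat\varphi,p^\varepsilon-\tilde p^\varepsilon)\,ds.\end{aligned}$$

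By Theorem 1.1, the second line is bounded in absolute value by $C\omega^\sigma\int_I\kappa\,ds=O(\tau\omega^\sigma)=o(\varepsilon)$.

For $s\ge t_+$, the two densities are the images of $\rho_0$ under

$$\hat X_{s,t_+}\circ U_\varepsilon\circ\hat X_{t_-,0}\qquad\text{and}\qquad\hat X_{s,t_+}\circ V_\varepsilon\circ\hat X_{t_-,0}.$$

These families are equivalent, with constants independent of $s$, because the outer maps lie in a fixed class $\mathscr G_K$ and move points by a bounded distance. The integrand in the third line is therefore bounded by $C\varepsilon\kappa(s)$, by Theorem 1.1. It is $o(\varepsilon)$ for almost every fixed $s>t$, by Theorem 1.2. Dominated convergence shows that the third line is $o(\varepsilon)$. Since the left side is nonnegative, (2.5) follows. $\square$

*Proof of Lemma 2.2.* For each $j$, partition the time axis into intervals $I$ of length $\tau$, and partition $\mathbf R^m$ into cubes $Q$ of side $h$. The corresponding sets $E$ partition $S$, and at most $C/(\tau h^m)=C2^jj^{-4}$ of them are nonempty. Discard those with $|E|<j^22^{-j}$. Their total measure is at most $Cj^{-2}$.

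For a remaining set $E$, consider the subspace $\{P\circ\hat u:\deg P<k\}$ of $L_1(E)$. Its dimension is at most a number $N=N(m,k)$. Choose an Auerbach basis $P_i\circ\hat u$, that is, a basis of unit vectors whose coordinate functionals have norm one. Expand each of the finitely many monomials in this basis. For almost every $t\in E$, and for all $P$ simultaneously, we obtain

$$|P(\hat u(t))|\le\Lambda(t)\,\|P\circ\hat u\|_{L_1(E)},\qquad \Lambda=\sum_i|P_i\circ\hat u|.$$

Since $\int_E\Lambda\,dt\le N$, the points of $E$ at which $\Lambda>j^2/|E|$ have measure at most $N|E|j^{-2}$. Discard these points too.

The measures discarded at the successive steps $j$ have a finite sum. By the Borel–Cantelli lemma, almost every $t$ is retained for all large $j$. At a retained point, the functional $P\circ\hat u\mapsto P(\hat u(t))$ is well defined and has norm at most $j^2/|E|$. By the Hahn–Banach theorem it is represented by some $\theta\in L_\infty(E)$ with $|\theta|\le j^2/|E|\le2^j$. This gives (2.6). For $k=1$, take $\theta=1/|E|$ on $E$. $\square$

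*Proof of Lemma 2.3.* Let $e_0,\dots,e_d$ be the standard basis of $\mathbf R^{1+d}$, and identify $\mathbf R^d$ with the span of $e_1,\dots,e_d$. For $1\le i<j\le d$, choose nonzero functions $\psi_{ij}\in C_c^\infty(-1,0)$ with disjoint supports, zero integrals, and $|\psi_{ij}'|\le c_0/2$. Put $\tilde\psi_{ij}=-\psi_{ij}'/\int(\psi_{ij}')^2$, so that

$$\int\tilde\psi_{ij}\,dr=0,\qquad \int\psi_{ij}\tilde\psi_{ij}'\,dr=1.$$

Choose smooth functions $\chi_1,\chi_2$ on $[-1,1]$ that vanish for $r\le0$ and satisfy $\chi_1(1)=\int\chi_2=1$ and $\chi_2(1)=\int\chi_1=0$. We seek $\zeta_\varepsilon$ in the form

$$\zeta=\xi\chi_1+\tilde\xi\chi_2+\sum_{i<j}\big(\psi_{ij}e_i+A_{ij}\tilde\psi_{ij}e_j\big),\qquad \xi,\tilde\xi\in\mathbf R^d,\quad A_{ij}\in\mathbf R.$$

The zeroth coordinates of the endpoints of $\Gamma_\varepsilon$ and $\Gamma_\varepsilon^*$ are both equal to $2$. Let $\Psi_\varepsilon(\xi,\tilde\xi,A)$ consist of the other $d$ coordinates of the endpoint of $\Gamma_\varepsilon$, together with its area. This is a polynomial map of degree at most two between spaces of the same dimension $2d+d(d-1)/2$. As $\varepsilon\to0$, its coefficients converge to those of the map $\Psi_0$ associated with the path

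$$(r+1)\frac{z_0+\bar z}2+(0,\zeta(r)).$$

The invertible linear map that sends $(z_0+\bar z)/2$ to $e_0$ and fixes $e_1,\dots,e_d$ turns this path into $(r+1,\zeta(r))$. The endpoint of the latter is $(2,\xi)$, and its area is

$$e_0\wedge\Big(\zeta(1)-\int\zeta\,dr\Big)+\frac12\int\zeta\wedge\zeta'\,dr=e_0\wedge(\xi-\tilde\xi)+\sum_{i<j}A_{ij}\,e_i\wedge e_j+c_1\,\xi\wedge\tilde\xi$$

for a constant $c_1$. Thus $D\Psi_0(0)$ is invertible, and $\Psi_0(0)$ corresponds to the endpoint $z_0+\bar z$ and zero area.

The endpoint and area of $\Gamma_\varepsilon^*$ converge to those of the polygonal line with successive increments $z_0$, $\bar z-z_0$, $z_0$. This line also has endpoint $z_0+\bar z$ and zero area. Apply the implicit function theorem, treating the coefficients of $\Psi_\varepsilon$ and the required value as parameters. It gives a solution $(\xi,\tilde\xi,A)$ that tends to zero with $\varepsilon$. For small $\varepsilon$, the corresponding $\zeta$ has all the stated properties. The proofs of Lemma 2.3 and Theorem 2.1 are complete. $\square$

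*Proof of Corollary 2.1.* If $b(\nu)\in\operatorname{ri}\mathcal B$, the midpoint condition holds for every $t$. If $\mathcal B$ is strictly convex, it holds outside $E=\{t:b(\hat u(t))=b(\nu)\}$. On $E$ we have $w_t=0$. Replacing $\hat u$ by $\nu$ on $E\cap\{\eta<0\}$ does not change the flow, so this set is null by the first assertion of Lemma 2.1. $\square$

## 3. Sharpness of the Exponents

In this part $T=1$, $m=1$, $\Delta=[0,1]$, and $\nu=\delta_{\bar u}$. Put

$$H_3(z)=\cos z,\qquad H_2(z)=-\min\{|z|,1\}.$$

**THEOREM 3.1.** Let $N\in\{2,3\}$, $n=2$, and $f(x,u)=(u,H_N(x_1))$. For any $q,\alpha,\beta$ with $\sigma<1/N$, there are $\varphi$ and $\rho_0$ satisfying II, III, and (2.2), for which $\hat u=0$ is the unique optimal control and

$$\liminf_{\varepsilon\to+0}D_\varepsilon(t,w_t)=-\infty\qquad\text{for all }t<1,\ \bar u\in(0,1].$$

Both fields are divergence free and satisfy I. The choice $N=3$ shows that the exponent $1/3$ in case c) and in Corollary 2.1 is exact, in particular for $q=2$, $\beta=0$. The choice $N=2$ shows that no exponent below $1/2$ is possible in case b), however large $k$ is.

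The failure is not merely an effect of taking a lower limit. For bounded costs, the derivative can exist and be linear in the control while the principle is false.

**THEOREM 3.2.** Let $n=3$, $f(x,u,t)=u\,(1,t,t^2)$, $q=\infty$, and $\sigma<1/3$. There are $\varphi$ and $\rho_0$ satisfying II and III, for which $\hat u=0$ is the unique optimal control and

$$\lim_{\varepsilon\to+0}D_\varepsilon(t,w_t)+\eta(t)=-\tfrac12(1-t)\bar u\qquad\text{for all }t,\bar u\in[0,1].$$

*Proof of Theorem 3.1.* Write $H=H_N$, $h_j=2^{-j}$, and $r_j=h_j^N/100$ for $j\ge1$. The function $H$ is even, has Lipschitz constant one, and decreases on $[0,1]$. Direct integration gives

$$\int_{-h_j}^{h_j}[H(z)-H(h_j)]\,dz\ge\tfrac12h_j^N=50r_j. \tag{3.1}$$

Let $P_j$ be the square with center $a_j=(-h_j,10j)$ and half-side $r_j$. Let $S_j(s)$ be the square with center $a_j^*(s)=(h_j,\,10j+sH(h_j))$ and half-side $3r_j$.

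We claim that no admissible trajectory starting in $P_j$ lies in any $S_i(s)$ at time $s\le1$. For $i\ne j$ this follows from $|H|\le1$. Suppose that $y(s)\in S_j(s)$. Since $y_1$ is nondecreasing, $|y_1|\le h_j+3r_j$ on $[0,s]$. On this interval, therefore,

$$H(y_1)-H(h_j)\ge[H(y_1)-H(h_j)]_+-3r_j.$$

Using $0\le\dot y_1\le1$ and (3.1), we obtain

$$\int_0^s[H(y_1)-H(h_j)]_+\,dt\ge\int_{y_1(0)}^{y_1(s)}[H(z)-H(h_j)]_+\,dz\ge46r_j.$$

Hence $y_2(s)-10j-sH(h_j)\ge42r_j$, which contradicts $y(s)\in S_j(s)$.

Choose a smooth probability density $\psi$ supported in $[-1,1]^2$. Choose a smooth $\chi\ge0$ supported in $[-3,3]^2$ and equal to one on $[-2,2]^2$. With a normalizing constant $c_*>0$, put

$$\rho_0(x)=c_*\sum_jj^{-2}r_j^{\alpha+2/q-2}\,\psi\Big(\frac{x-a_j}{r_j}\Big),$$

$$\varphi(x,u,s)=ue^{-|x|^2}-\sum_jj^{-2}r_j^{\beta-2/q}\,\chi\Big(\frac{x-a_j^*(s)}{r_j}\Big).$$

By scaling, the $j$th terms have norms $O(j^{-2})$ in $W_{q'}^\alpha$ and $W_q^\beta$, respectively. Thus II, III, and (2.2) hold. By the claim, the sum in $\varphi$ vanishes along all admissible trajectories starting in the squares $P_j$. So $\hat u=0$ is the unique optimal control, and $(\hat v(t),\hat p(t))=0$.

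Now $w_t=(\bar u,0)$. Take $\varepsilon_j=2h_j/\bar u$. At time $s\ge t$, the jump motion starting from $x\in P_j$ is at

$$\big(x_1+2h_j,\ \ x_2+tH(x_1)+(s-t)H(x_1+2h_j)\big).$$

Since $H$ is even, each coordinate of this point is within $2r_j$ of the corresponding coordinate of $a_j^*(s)$. Because $\hat\varphi\le0$, it follows that

$$D_{\varepsilon_j}(t,w_t)\le-c_*(1-t)\,j^{-4}r_j^\sigma/\varepsilon_j.$$

The right side tends to $-\infty$ when $N\sigma<1$. $\square$

*Proof of Theorem 3.2.* Put $e(t)=(1,t,t^2)$ and $L_t(z)=z_3-2tz_2+t^2z_1$. Every admissible displacement $z=\int_0^su(r)e(r)\,dr$ satisfies

$$L_t(z)=\int_0^su(r)(r-t)^2\,dr\ge z_1^3/12,$$

because $0\le u\le1$. On the other hand, $L_t(e(t))=0$ and $|L_t(z)|\le4|z|$. It follows that

$$|z-he(t)|\ge h^3/384\qquad(0<h\le1,\ 0\le t\le1). \tag{3.2}$$

Indeed, otherwise $z_1\ge h/2$, and we would have $h^3/96\le L_t(z)<h^3/96$.

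For $j\ge1$ put $h_j=2^{-j}$, $r_j=10^{-4}h_j^3$, $a_j=(10j,0,0)$, and

$$\Sigma_j=\{he(t):\ h_j/2\le h\le2h_j,\ 0\le t\le1\}.$$

Let $\chi_j:\mathbf R^3\to[0,1]$ have Lipschitz constant $1/r_j$, equal one within distance $r_j$ of $\Sigma_j$, and vanish beyond distance $2r_j$. Let $g_j$ be the piecewise linear tent function with support $[h_j/2,2h_j]$ and peak $g_j(h_j)=h_j$. Its Lipschitz constant is $2$, and $\sum_jg_j(h)=h$ on $[0,1/2]$.

Let $\psi_j(x)=r_j^{-3}\psi(x/r_j)$, where $\psi$ is a smooth probability density supported in the unit ball. Put $m_j=c_*j^{-2}r_j^\alpha$, normalized so that $\sum m_j=1$, and define

$$\rho_0(x)=\sum_jm_j\psi_j(x-a_j),\qquad \varphi_0(x)=-\sum_jm_j^{-1}g_j(x_1-10j)\,\chi_j(x-a_j),$$

$$\varphi(x,u,t)=\varphi_0(x)+\tfrac12(1-t)u.$$

Then $\rho_0\in W_1^\alpha$. The $j$th term of $\varphi_0$ has norm in $W_\infty^\beta$ at most

$$Cm_j^{-1}h_jr_j^{-\beta}\le Cj^2h_j^{1-3\sigma},$$

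and these bounds are summable. Thus II holds.

By (3.2), every admissible displacement is at distance at least $h_j^3/3072>3r_j$ from $\Sigma_j$. The points $a_j$ are too far apart for terms with different indices to interact. Hence $\varphi_0$ vanishes along all admissible trajectories starting in $\operatorname{supp}\rho_0$, and $\hat u=0$ is the unique optimal control.

We have $\hat p=\rho_0$, $\hat v=(1-t)\varphi_0$, and $\eta(t)=\frac12(1-t)\bar u$. For small $h=\varepsilon\bar u>0$,

$$\varepsilon D_\varepsilon(t,w_t)=-(1-t)\sum_j\int g_j(h+x_1)\,\chi_j(he(t)+x)\,\psi_j(x)\,dx.$$

If $h\in[h_j/2,2h_j]$, the factor $\chi_j$ equals one, and the $j$th integral is $g_j(h)+O(r_j)$. Otherwise $g_j(h)=0$, and the integral is $O(r_j)$ and vanishes unless $h_j/4\le h\le4h_j$. The sum is therefore $h+O(h^3)$, and $D_\varepsilon(t,w_t)\to-(1-t)\bar u$. $\square$

Two questions are left open. We do not know whether the exponent $(m+k)/(m+2k)$ in case b) is the best possible for finite $k$. Nor do we know the exact exponent for fields smooth in all their variables when (2.3) or the midpoint condition is dropped. Under (2.2), Theorems 2.1 and 3.1 place it between $1/3$ and $1/2$.

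## LITERATURE CITED

1. N. G. Dokuchaev, "Integral estimates for ordinary differential equations and their application to nonsmooth optimal-control problems," Differents. Uravn., 27, No. 10, 1679–1691 (1991); arXiv:1010.6123.
2. N. Pogodaev, "Optimal control of continuity equations," Nonlinear Differ. Equ. Appl., 23 (2016); arXiv:1506.08932.
3. J. Bartsch, A. Borzì, F. Fanelli, and S. Roy, "A theoretical investigation of Brockett's ensemble optimal control problems," Calc. Var. Partial Differ. Equ., 58 (2019); arXiv:1809.09904.
4. B. Bonnet and F. Rossi, "The Pontryagin maximum principle in the Wasserstein space," Calc. Var. Partial Differ. Equ., 58 (2019); arXiv:1711.07667.
5. F. Urrea and E. Treumún, "Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces," arXiv:2609.17197 (2026).
6. G. Strang, "On the construction and comparison of difference schemes," SIAM J. Numer. Anal., 5, No. 3, 506–517 (1968).
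7. L. Grüne and P. E. Kloeden, "Higher order numerical schemes for affinely controlled nonlinear systems," Numer. Math., 89, 669–690 (2001).
8. M. I. Krastanov and V. M. Veliov, "High-order approximations to nonholonomic affine control systems," in: Large-Scale Scientific Computing (LSSC 2009), Springer, Berlin (2010), pp. 294–301.
9. K. Beauchard, A. Busnot Laurent, and F. Marbach, "Control theory and splitting methods," arXiv:2407.02127 (2024).
10. H. Triebel, Theory of Function Spaces, Birkhäuser, Basel (1983).
11. J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York (1972).
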